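# When Punishment Hurts: The Cost of Deterring Defections in Routing with Multiple Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Geffner, Karpas and Tennenholtz showed that competing route planners can sustain optimal traffic on Pigou's network by answering defections with congestion. An arbitrarily small group of cars can trigger this response every day. We determine how costly the response has to be.

On every single-commodity network with continuous costs and price of anarchy above one, sufficiently small and patient planners can sustain the optimum without ever recommending a flow that costs more than $2+\varepsilon$ times the optimum. The constant 2 is best possible, even on average over time and even if defectors can be identified. We find the exact constant for every standard class of convex costs. For affine costs it is $(5\sqrt5-9)/2\approx1.09$.

Forbidding collective punishments leaves the constants unchanged for costs $a+bx^d$ with a common exponent, and it preserves the long-run bound of 2 for convex costs. However, it can make individual days far worse. On a six-node network with polynomial costs of degree $d$, it forces days that cost $\Omega((d/\log d)^{1/3})$ times the optimum, whatever the number and sizes of the planners.

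## 1 Introduction

A company that routes autonomous vehicles cannot force its passengers onto a slow road. Geffner, Karpas and Tennenholtz [8] showed that repetition and competition can substitute for force. In their model, several planners recommend routes day after day, and the planners' strategies should have four properties.

1. **Individual rationality:** no group of one planner's cars gains by ignoring its recommendations.
2. **Resilience to competition:** no planner gains by changing its strategy.
3. **Optimality:** once defections stop, traffic returns to the optimum.
4. **No collective punishments:** no planner ever acts in a way that it could change to the benefit of all planners.

These properties do not limit what happens while somebody keeps defecting. A punishment is a traffic jam shared by all, and a few stubborn drivers can keep it going forever. We ask how bad this jam must be.

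Consider Pigou's network. The top link costs 1, the bottom link costs its load, and the optimum costs $3/4$. With $n\ge4$ equal planners, the punishment of [8] puts load $n/(n+1)$ on the bottom link. As $n$ grows, its cost approaches $4/3$ times the optimum, so a tiny group can restore the whole price of anarchy.

A milder punishment is enough. If the bottom load is just above $3/4$, every route is already worse than a fair share of the optimum, and the total cost is only about $13/12$ times the optimum. Nothing milder works, because a small group could then profit by taking the bottom link forever.

On a general network, slowing down the fastest path may slow down other paths much more, and the price of anarchy is unbounded. Nevertheless, the cost of deterrence is bounded. The table shows the best ratio to the optimum that sufficiently small planners can approach, in the worst case over single-commodity networks with price of anarchy above one. The constant $\beta_d<1$ is defined in Section 3, and decimals are rounded.

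| Costs | Price of anarchy | (1)–(3): worst day or long run | (1)–(4): long run | (1)–(4): worst day |
|---|---|---|---|---|
| affine | $4/3$ | $1.090$ | $1.090$ | $1.090$ |
| $a+bx^4$ | $2.151$ | $1.228$ | $1.228$ | $1.228$ |
| degree $d$ | $\Theta(d/\log d)$ | $1+\beta_d$ | in $[1+\beta_d,2]$ | $\Omega((d/\log d)^{1/3})$ and $O(\sqrt d)$ |
| convex | unbounded | $2$ | $2$ | unbounded |

Property (4) was introduced to exclude destructive punishments. The last column shows that it can exclude all the mild ones and leave only severe ones. In our example, a mild punishment needs some cars to congest a road to everybody's disadvantage. Their planner is allowed to keep them there only when their alternative is badly congested too.

### 1.1 Related Work

The closest work is [8], whose theorems concern Pigou's network. Its mechanism reverts to a one-shot equilibrium, in the tradition of Friedman [6]. Its Appendix B sketches how to make the inefficiency arbitrarily small when defectors are identified and choose to redeem themselves. Our lower bounds show that no such guarantee extends to defectors who persist. The authors also let the discount factor depend on the history, because their punishments accumulate. Our worst-day upper bounds need neither feature. Using the punishment phase to enforce itself is an idea from Fudenberg and Maskin [7] and Abreu [1].

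Wang and Anastasopoulos [14] recently studied competing mediators with obedience constraints in a one-shot game. Hoffmann et al. [9] rotate compliant drivers through the paths of an optimal flow. We know of no earlier bounds on the least cost of the punishments needed in the model of [8].

Our tools come from the study of selfish routing. Roughgarden [11] showed that two links determine the price of anarchy, and our parameter $\beta$ is modeled on that of Correa, Schulz and Stier-Moses [5]. Our first punishment is the outcome of the SCALE strategy from Stackelberg routing [12, 13, 3], which we analyze edge by edge as is usual there. With a fixed fraction of selfish traffic, Stackelberg routing has unbounded inefficiency [3]. We obtain a constant because we may choose that fraction. Our second punishment is the partially altruistic equilibrium of Chen and Kempe [4], also known as interpolated traffic assignment [10].

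## 2 Model

We use the model of [8], with continuous costs, and add two measures of the harm done by punishments.

### 2.1 Single-Commodity Flow Networks

A network is a finite directed graph with a source $s$, a sink $t$, and a continuous nondecreasing cost $c_e:[0,1]\to\mathbb R_{\ge0}$ on each edge. A *flow* $f$ is a probability distribution on simple $s$–$t$ paths, and $f_e$ is its load on edge $e$. We write

$$c_P(f)=\sum_{e\in P}c_e(f_e),\qquad \ell(f)=\min_P c_P(f),\qquad C(f)=\sum_e f_e\,c_e(f_e).$$

Fix a flow $f^*$ of minimum cost $\mathrm{OPT}$, and assume $\mathrm{OPT}>0$.

A flow is a *Wardrop flow* if $C(f)=\ell(f)$. Wardrop flows are exactly the minimizers of $\Phi(f)=\sum_e\int_0^{f_e}c_e$, and they all induce the same edge costs [2]. Let $\mathrm{EQ}$ be their total cost, and let $\rho=\mathrm{EQ}/\mathrm{OPT}$ be the price of anarchy.

If the cost functions are jointly continuous in the load and a parameter, then the Wardrop edge costs are continuous in that parameter. This follows from their uniqueness, because the set of flows is compact and limits of Wardrop flows are Wardrop flows.

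Finally, let
$$\omega(a)=\sum_e\max_{|x-y|\le a}|c_e(x)-c_e(y)|.$$
Rerouting a mass of at most $a$ changes each path cost by at most $\omega(a)$, and $\omega(a)\to0$ as $a\to0$.

### 2.2 Routing Games with Multiple Planners

There are finitely many planners, with shares $\alpha_i>0$ summing to 1. Each planner's cars are indexed by $[0,1]$. At each stage, every planner recommends a path to each of its cars. Planners may randomize, independently of one another given the history.

The distribution $\pi_i$ of planner $i$'s recommendations is its *split*. The tuple $\pi$ of splits is a *stage profile*, and $\sum_i\alpha_i\pi_i$ is the *recommended flow*.

In a *defection*, a set $S$ of one planner's cars chooses its own paths. The set has positive measure, and its *mass* is $\alpha_i|S|$. We write $f^k$ for the flow actually driven at stage $k$. The cost of a planner or a set of cars is the average cost of its cars, and stages are discounted by $\lambda\in(0,1)$.

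Our constructions require planners to observe only past edge loads, and they allow defectors to see the whole history and their current recommendations. Our lower bounds allow planners to observe every car, and they use only defections in which $S$ always takes one fixed path.

### 2.3 Desiderata

The properties of a strategy profile $\sigma$ are as follows. We orient all comparisons so that lower costs are preferred, as in the verbal definitions of [8].

1. For every history and defection there is $\lambda_0<1$ such that, for $\lambda>\lambda_0$, the defection does not lower the defectors' expected discounted cost.
2. The same holds for every planner and every alternative strategy of that planner.
3. After every history, the expected stage cost under $\sigma$ converges to $\mathrm{OPT}$.
4. After no history can one planner, by changing its strategy, lower the expected costs of all planners at some given later stage.

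Property (4) has a weak reading, which forbids changes that strictly help every planner, and a strong reading, which forbids all Pareto improvements. **Our lower bound assumes only the weak reading, and our constructions satisfy the strong one.**

We call $\sigma$ *uniform* if a single $\lambda_0$ works in (1) and (2) for all histories and deviations, and play returns to the optimum within a fixed number of stages after the last deviation.

### 2.4 The Cost of Deterrence

Let $\operatorname{peak}(\sigma)$ be the least $R$ such that, after every history, the recommended flow almost surely costs at most $R\cdot\mathrm{OPT}$. The long-run damage that a vanishing group can cause is

$$\operatorname{avg}(\sigma)=\lim_{a\to0}\ \sup_{\text{defections of mass}\le a}\ \limsup_{\lambda\to1}\ \frac{1-\lambda}{\mathrm{OPT}}\sum_{k\ge1}\lambda^{k-1}\,\mathbb E\,C(f^k).$$

Since $C$ is uniformly continuous, $\operatorname{avg}(\sigma)\le\operatorname{peak}(\sigma)$.

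## 3 Main Results

Call a class $\mathcal C$ of cost functions *standard* if it contains all nonnegative constants and some nonconstant function, and contains $x\mapsto c(yx)$ whenever $c\in\mathcal C$ and $0<y\le1$. Define

$$\beta(\mathcal C)=\sup\left\{\frac{x(1-z)}{1-x}\left(1-\frac{c(x)}{c(z)}\right)\ :\ c\in\mathcal C,\ 0<x<z<1,\ c(z)>0\right\}.\tag{$*$}$$

Then $0<\beta(\mathcal C)\le1$. Polynomials always have nonnegative coefficients, and $\beta_d$ denotes the value of $\beta$ for polynomials of degree at most $d$. These satisfy $c(x)/c(z)\ge(x/z)^d$, so it suffices to take $c(x)=x^d$ when computing $\beta_d$.

Below, "for sufficiently small planners" means for all shares with $\max_i\alpha_i\le\alpha_0$, where $\alpha_0>0$ depends on the network and on $\varepsilon$.

**Theorem 1.** *Let $\mathcal C$ be a standard class and let $\varepsilon>0$.*

*(a) On every network with costs in $\mathcal C$ and $\rho>1$, for sufficiently small planners, there is a uniform profile that satisfies (1)–(3) and has $\operatorname{peak}(\sigma)\le1+\beta(\mathcal C)+\varepsilon$.*

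*(b) Suppose that the functions in $\mathcal C$ are convex. Then there is a two-link network with costs in $\mathcal C$ and $\rho>1$ on which, for any shares, every profile satisfying (1) has $\operatorname{avg}(\sigma)\ge1+\beta(\mathcal C)-\varepsilon$.*

**Corollary 1.** *The tight constant $1+\beta(\mathcal C)$ is $(5\sqrt5-9)/2$ for affine costs and is less than 2 for polynomials of any fixed degree. It is 2 for convex costs and for arbitrary continuous costs.*

*Proof.* For $d=1$, the best choice in $(*)$ is $z=\sqrt x$, which gives $z^2(1-z)/(1+z)$. This is largest when $z^2+z=1$, where it equals $z^5=(5\sqrt5-11)/2$.

For general $d$, the bound $1-(x/z)^d\le d(z-x)/z$ shows that the expression is at most $\min\{x,d(1-x)\}\le d/(d+1)$. For fixed $x<z$ it tends to $x(1-z)/(1-x)$ as $d\to\infty$, and this limit can be arbitrarily close to 1. Hence $\beta_d\to1$. ∎

The next theorem adds property (4).

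**Theorem 2.** *Consider a network with convex costs and $\rho>1$, and let $\varepsilon>0$. For sufficiently small planners, each of the following bounds is achieved by some profile satisfying (1)–(4).*

*(a) If all costs have the form $a_e+b_ex^d$ with a common $d$, then $\operatorname{peak}(\sigma)\le1+\beta_d+\varepsilon$.*

*(b) If all costs are polynomials of degree at most $d$, then $\operatorname{peak}(\sigma)\le1+\sqrt d+\varepsilon$.*

*(c) In all cases, $\operatorname{avg}(\sigma)\le2-1/\rho+\varepsilon$.*

*The profiles in (a) and (b) are uniform.*

The proof of Theorem 1(b), applied to $c(x)=x^d$, shows that (a) is tight and that no constant below 2 can replace the bound in (c). One might hope to improve (b) to a constant as well. This is impossible.

**Theorem 3.** *For every sufficiently large $d$, there is a six-node network with polynomial costs of degree at most $d$ and $\rho>1$ on which, for any shares, every profile satisfying (1) and (4) has*
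$$\operatorname{peak}(\sigma)\ge\frac1{55}\left(\frac{d}{32\ln d}\right)^{1/3}\qquad\text{and}\qquad\operatorname{peak}(\sigma)\ge\frac{\rho}{15}.$$

On this network, small planners can satisfy (1)–(3) with peak below 2. They can also satisfy (1)–(4), but only by accepting days that are as bad as selfish routing, up to a constant factor.

Finally, on Pigou's network the best punishment needs no more competition than the mechanism of [8]. Let $F$ be the bottom load in the one-shot equilibrium among the planners. That mechanism applies when $F>3/4$, and its peak is $\frac43(1-F+F^2)$.

**Theorem 4.** *On Pigou's network with $F>3/4$, the infimum of $\operatorname{peak}(\sigma)$ over profiles satisfying (1)–(4) is $13/12$, and so is the infimum of $\operatorname{avg}(\sigma)$. Both are approached by uniform profiles.*

Theorems 1–3 are proved in Sections 4–6, and Theorem 4 in Appendix A.

## 4 Proof of Theorem 1

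### 4.1 The Lower Bound

Individual rationality requires that a small group can make any given path slow.

**Proposition 1.** *Let $\sigma$ satisfy (1), let $P$ be a path, and let $a>0$. There is a set $S$ of one planner's cars, of mass at most $a$, such that if $S$ always takes $P$, then*
$$\limsup_{\lambda\to1}\ (1-\lambda)\sum_{k\ge1}\lambda^{k-1}\,\mathbb E\,c_P(f^k)\ \ge\ \mathrm{OPT}.$$

*Proof.* Partition each planner's cars into finitely many intervals of mass at most $a$. For all $\lambda$ close enough to 1, no interval gains by taking $P$ from the first stage on.

When everybody obeys, the mass-weighted mean of the intervals' costs is at least $\mathrm{OPT}$ at every stage. So for each such $\lambda$, some interval has discounted mean cost at least $\mathrm{OPT}$ when it obeys, and hence also when it always takes $P$. One interval has this property along a sequence $\lambda\to1$. ∎

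To prove Theorem 1(b), choose $c,x,z$ for which the expression in $(*)$ has a value $r>0$ with $r\ge\beta(\mathcal C)-\varepsilon$. Put $\nu=(z-x)/(1-x)$ and $\mu=\nu+r$. Then
$$1-z=(1-\nu)(1-x),\qquad z-\mu=(1-\nu)\,x\,\frac{c(x)}{c(z)}\ \ge0 .$$

Let $c'(z)$ be a subgradient of $c$ at $z$. The network has a bottom link of cost $c$ and a top link of constant cost $b=c(z)+(z-\mu)c'(z)>0$. With bottom load $w$, the total cost is $C(w)=wc(w)+b(1-w)$, which is always positive. Expanding gives
$$[C(w)-\mu c(w)]-[C(z)-\mu c(z)]=(w-z)\big(c(w)-c(z)\big)+(z-\mu)\big(c(w)-c(z)-c'(z)(w-z)\big).$$
The right side is nonnegative, by monotonicity and convexity. Moreover,
$$C(z)-\mu c(z)=(z-\mu)c(z)+b(1-z)=(1-\nu)\,C(x)\ge(1-\nu)\,\mathrm{OPT}.$$
Therefore
$$C(w)\ge(1-\nu)\,\mathrm{OPT}+\mu\,c(w)\qquad\text{for all }w\in[0,1].$$

Proposition 1, applied to the bottom link, gives $\operatorname{avg}(\sigma)\ge1-\nu+\mu=1+r$. At a Wardrop flow we have $c(w)\ge\mathrm{EQ}\ge\mathrm{OPT}$, so the same inequality gives $\rho\ge1+r>1$. ∎

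### 4.2 From Slow Flows to Strategies

For a stage profile $\pi$, fix an assignment of cars to paths that realizes it. Let $\operatorname{val}(\pi)$ be the infimum of the stage cost that a set of one planner's cars can obtain, by any choice of paths, while all other cars obey. If $\pi$ has recommended flow $f$, then
$$\operatorname{val}(\pi)\ge\ell(f)-\omega\big(\max_i\alpha_i\big).\tag{$**$}$$

Call $\pi$ *undominated* if, for each $i$, the split $\pi_i$ minimizes some combination of all planners' costs with positive weights, given the other splits. The weights may depend on $i$. The profile in which everybody uses the split $f^*$ is undominated, with weights $\alpha_j$.

**Proposition 2.** *Let $\pi^0,\dots,\pi^{T-1}$ be stage profiles with $\frac1T\sum_j\operatorname{val}(\pi^j)>\mathrm{OPT}$. There is a profile $\sigma$ satisfying (1)–(3) that, at each stage $k$ and after every history, recommends either $f^*$ or $\pi^{k\bmod T}$. If all $\pi^j$ are undominated, then $\sigma$ satisfies (4). If $T=1$, then $\sigma$ is uniform.*

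*Proof.* The planners keep a common counter $m$, initially 0.

- If $m=0$, the stage is *normal*. Each planner divides the circle $[0,1)$ into arcs according to $f^*$ and rotates them by a fresh uniform shift. Every obedient set of cars then has expected cost $\mathrm{OPT}$.
- If $m>0$, the stage is a *punishment*. The planners play $\pi^{k\bmod T}$ with its fixed assignment.

An *alarm* occurs when the observed edge loads differ from the prescribed ones.

Fix a deviating set $S$. A deviation by a planner is the case $S=[0,1]$. In a stage without an alarm, $S$ has its prescribed edge loads, so it pays exactly what it would pay by obeying. In a stage with an alarm, it saves at most $U=\sum_ec_e(1)$. Call its stage cost minus $\mathrm{OPT}$ its *excess*.

*The case $T=1$.* Let $\delta=\operatorname{val}(\pi^0)-\mathrm{OPT}$, and choose an integer $N\ge2U/\delta$. An alarm in a normal stage sets $m=N$. A punishment stage lowers $m$ by one if there is no alarm, and otherwise leaves it unchanged.

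Let $\xi\in[\delta,U]$ be the excess of $S$ in an obeyed punishment stage. Obeying forever from counter $m$ has expected discounted excess
$$V(m)=\xi(1+\lambda+\dots+\lambda^{m-1})\le NU .$$
Suppose that $\lambda^N\ge1/2$ and $(1-\lambda)NU\le\delta$. An alarm in a normal stage saves at most $U$, whatever the shift, and it costs $\lambda V(N)\ge\lambda^NN\delta\ge U$ afterwards. An alarm in a punishment stage, followed by obedience, gives excess at least $\delta+\lambda V(m)\ge V(m)$.

So no one-stage deviation is profitable. Costs are bounded and discounted, so no deviation is profitable. The conditions on $\lambda$ involve neither $S$ nor the history, and $m\le N$ always. Hence $\sigma$ is uniform.

*The case $T>1$.* Here we let punishments accumulate, as in [8]. Put $2\delta=\sum_j(\operatorname{val}(\pi^j)-\mathrm{OPT})$, and again choose $N\ge2U/\delta$. Every punishment stage lowers $m$ by one, and every alarm adds $NT$. Thus each alarm appends $N$ *blocks* of $T$ consecutive punishment stages.

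Fix a history with counter $m$, and count time from 0. For $\lambda$ close enough to 1, we have $\lambda^{m+(m+1)NT}\ge1/2$, and every block starting at time $k$ has discounted excess at least $\lambda^k\delta$, whatever $S$ does. Now account for the alarms.

- If $S$ causes $j$ alarms in the first $m$ stages, it saves at most $jU$. The resulting $jN$ blocks start by time $m+mNT$, so they contribute at least $jN\delta/2\ge jU$.
- An alarm in a normal stage $k$ saves at most $\lambda^kU$. Its $N$ blocks follow immediately and contribute at least $\lambda^{k+NT}N\delta\ge\lambda^kU$.
- Every other alarm occurs inside a block, where its saving is already accounted for. The blocks it adds contribute a nonnegative amount.

So the total discounted excess is at least the obedient excess of the first $m$ stages plus the obedient excess of the normal stages. The second term has mean zero, because whether a stage is normal is determined before its shift is drawn. The first term is the expected excess of obeying forever. This proves (1) and (2).

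*Properties (3) and (4).* In both cases the counter reaches zero when deviations stop, which gives (3). For (4), fix a history, a later stage $k$, and a deviation by planner $i$.

If stage $k$ is normal under $\sigma$, a Pareto improvement would bring the expected total cost below $\mathrm{OPT}$. Otherwise stage $k$ is also a punishment under the deviation, because the counter never drops by more than one per stage. The other planners then play the same splits. The positive weights rule out a Pareto improvement, including a randomized one. ∎

### 4.3 A Cheap Flow with No Fast Path

**Proposition 3.** *Suppose that the costs lie in a standard class $\mathcal C$ and that $\mathrm{OPT}<\theta<\mathrm{EQ}$. Then there is a flow $f$ with $\ell(f)=\theta$ and $C(f)\le(1+\beta(\mathcal C))\,\theta$.*

*Proof.* Write $\beta=\beta(\mathcal C)$. For $\nu\in[0,1]$, let $g$ be a Wardrop flow for the costs $y\mapsto c_e((1-\nu)f_e^*+\nu y)$, and put $f=(1-\nu)f^*+\nu g$.

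The value $\ell(f)$ is continuous in $\nu$. It is at most $\mathrm{OPT}$ at $\nu=0$ and equals $\mathrm{EQ}$ at $\nu=1$. Choose $\nu\in(0,1)$ with $\ell(f)=\theta$. Since $g$ uses only shortest paths, $\sum_eg_ec_e(f_e)=\theta$.

Fix an edge, and write $c=c_e$, $x=f_e^*$, $y=g_e$ and $z=f_e$. We claim that
$$(1-\nu)\,x\,\big(c(z)-c(x)\big)\le\beta\,y\,c(z).$$
This is immediate if $y\le x$, if $x=0$, or if $c(z)=0$. Otherwise $0<x<z<y$ and $1-\nu=(y-z)/(y-x)$. The claim is then $(*)$ for the function $c(y\,\cdot)$ at the points $x/y$ and $z/y$.

It follows that $zc(z)\le(1-\nu)xc(x)+(\nu+\beta)yc(z)$. Summing over the edges gives
$$C(f)\le(1-\nu)\,\mathrm{OPT}+(\nu+\beta)\,\theta\le(1+\beta)\,\theta.\qquad∎$$

To prove Theorem 1(a), choose $\theta\in(\mathrm{OPT},\mathrm{EQ})$ with $(1+\beta)\theta\le(1+\beta+\varepsilon)\mathrm{OPT}$, and choose $\alpha_0$ with $\omega(\alpha_0)<\theta-\mathrm{OPT}$. Let every planner use the flow of Proposition 3 as its split. By $(**)$, Proposition 2 applies with $T=1$. ∎

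## 5 Proof of Theorem 2

The punishment above need not be undominated, so we use a different family of flows. For $\kappa\in[0,1]$, let $f^{(\kappa)}$ minimize
$$\Psi_\kappa=(1-\kappa)\Phi+\kappa C .$$

**Proposition 4.** *If the costs are convex and $\alpha_i<\kappa$ for all $i$, then the stage profile in which every planner uses the split $f=f^{(\kappa)}$ is undominated.*

*Proof.* Suppose that planner $i$ switches to the split $g$. Give weight $\alpha_i$ to its cost, and divide the weight $\kappa-\alpha_i$ equally among the other planners. The weighted cost is
$$\sum_e\big(\alpha_ig_e+(\kappa-\alpha_i)f_e\big)\;c_e\big(f_e+\alpha_i(g_e-f_e)\big).$$
Each term is a product of nonnegative, nondecreasing convex functions of $g_e$, so the sum is convex. Its derivative at $f$ in the direction $g-f$ is
$$\alpha_i\sum_e(g_e-f_e)\big(c_e(f_e)+\kappa f_ec_e'(f_e)\big),$$
where $c'_e$ is the one-sided derivative on the side of $g_e$. This is $\alpha_i$ times the corresponding derivative of $\Psi_\kappa$, so it is nonnegative. Hence $g=f$ is a minimizer. ∎

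**Polynomial costs.** Here $f^{(\kappa)}$ is a Wardrop flow for the modified costs $c_e(x)+\kappa xc_e'(x)$. These are strictly increasing on every edge of nonconstant cost. The loads of such edges are therefore unique and continuous in $\kappa$, and so is $\ell(f^{(\kappa)})$.

Given $\theta\in(\mathrm{OPT},\mathrm{EQ})$, we can thus choose $\kappa\in(0,1)$ such that $f=f^{(\kappa)}$ has $\ell(f)=\theta$. Let $\Lambda$ be the modified cost of the paths used by $f$, and put $\gamma=1+\kappa d$. Modified costs lie between $c_e$ and $\gamma c_e$, so
$$C(f)\le\Lambda\le\gamma\theta .$$

For (a) and (b), it now suffices to bound $C(f)/\theta$. We then take $\theta$ close to $\mathrm{OPT}$, take $\alpha_0<\kappa$ with $\omega(\alpha_0)<\theta-\mathrm{OPT}$, and apply Propositions 4 and 2 with $T=1$.

*Part (a).* Define $\tau\in(0,1)$ by $\gamma=(d+1)\tau^d$, and let $M=\sum_eb_ef_e^{d+1}$. Then $\Lambda=C(f)+(\gamma-1)M$. By the AM–GM inequality,
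$$(d+1)f_e^*(\tau f_e)^d\le(f_e^*)^{d+1}+d(\tau f_e)^{d+1}.$$
Every path has modified cost at least $\Lambda$, so
$$\Lambda\le\sum_ef_e^*\big(a_e+\gamma b_ef_e^d\big)\le\mathrm{OPT}+d\tau^{d+1}M .$$

Put $z=(\gamma-1)/(d\tau^{d+1})$. AM–GM also gives $(d+1)\tau^d<1+d\tau^{d+1}$, so $0<z<1$. Hence
$$C(f)=\Lambda-z\,d\tau^{d+1}M\le(1-z)\Lambda+z\,\mathrm{OPT}\le\big(1+(1-z)(\gamma-1)\big)\theta .$$

Let $x=\tau z$. Then $1-x=(1-\tau^d)/(d\tau^d)$, and therefore
$$(1-z)(\gamma-1)=(1-z)\,x\,d\tau^d=\frac{x(1-z)}{1-x}\Big(1-\frac{x^d}{z^d}\Big)\le\beta_d .$$

*Part (b).* This part combines the two known estimates $1/\kappa$ [4] and $1+\kappa d$ [10]. Since $0\le\Phi\le C$,
$$\kappa C(f)\le\Psi_\kappa(f)\le\Psi_\kappa(f^*)\le\mathrm{OPT}<\theta .$$
Thus $C(f)/\theta\le\min\{1/\kappa,\,1+\kappa d\}\le1+\sqrt d$.

**Convex costs.** For part (c), we punish severely but rarely. As $\kappa\to0$, every limit point of $f^{(\kappa)}$ minimizes $\Phi$. So both $\ell(f^{(\kappa)})$ and $C(f^{(\kappa)})$ tend to $\mathrm{EQ}$.

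Choose a rational $p=J/T<1$ slightly above $1/\rho$, and then choose $\kappa>0$ so small that
$$p\,\ell(f^{(\kappa)})>\mathrm{OPT}\qquad\text{and}\qquad 1-p+p\,\frac{C(f^{(\kappa)})}{\mathrm{OPT}}\le2-\frac1\rho+\varepsilon .$$
Take $J$ stage profiles in which everybody uses $f^{(\kappa)}$, and $T-J$ in which everybody uses $f^*$. For sufficiently small planners, all of them are undominated. By $(**)$ and $\operatorname{val}\ge0$, their mean value exceeds $\mathrm{OPT}$. So Proposition 2 applies.

After every history, the flow recommended at stage $k$ costs no more than that of $\pi^{k\bmod T}$. Averaging over the period gives the bound on $\operatorname{avg}(\sigma)$. ∎

## 6 Proof of Theorem 3

### 6.1 The Network

Let $\eta=(32\ln d/d)^{1/3}$, and take $d$ so large that $\eta\le1/100$. Put $d'=\lceil\eta^{-1}\ln(1/\eta)\rceil$. Then $d'\le\eta^{-1}\ln d$, so
$$d\eta^2\ge32\,d'.$$

The nodes are $s,u,v,v',u',t$, and the edges are as follows.

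| Edges | Cost at load $x$ |
|---|---|
| $H=(s,u)$ and $H'=(u',t)$ | $\eta x/2$ |
| $A=(u,v)$ and $A'=(v',u')$ | $\big(x/(\frac12+\eta)\big)^{d}$ |
| $B=(v,t)$ and $B'=(s,v')$ | $\big(x/(\frac12-3\eta)\big)^{d'}$ |
| $(v,v')$ | $0$ |
| $(u,v')$ and $(v,u')$ | $1$ |
| $(u,u')$ | $1/\eta$ |

There are exactly six paths:
$$Q=suvt,\qquad Q'=sv'u't,\qquad P=suv'u't,\qquad P'=suvu't,\qquad Z=suvv'u't,\qquad O=suu't .$$
Reversing all edges and exchanging $s\leftrightarrow t$, $u\leftrightarrow u'$ and $v\leftrightarrow v'$ preserves the network. This symmetry exchanges primed and unprimed names, and it fixes $Z$ and $O$.

The idea is as follows. To deter cars from taking $Z$, the planners must congest $A$ or $A'$, say $A'$. Its cost is then extremely sensitive to its load. Every flow of low cost sends some cars along $P$. Their planner can move a few of them, mostly to $Q'$ and partly to $O$. The moved cars gain on average, and the relief on $H$ and $A'$ helps everybody else.

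Call a flow *cheap* if $C(f)\le1/5$.

**Proposition 5.** *In a cheap flow, $P$ and $P'$ each carry at least $\eta$, and each of $B,B'$ has cost at most $1/2$ and derivative at most $3d'$. Moreover, $2\eta\le\mathrm{OPT}\le11\eta$ and $1/5<\mathrm{EQ}\le3$.*

*Proof.* A cheap flow has $f_A\le\frac12+\eta$, $f_{B'}\le\frac12-3\eta$ and $f(O)\le\eta/5$, since otherwise a single edge would contribute more than $1/5$. Hence
$$f(P)=1-f_A-f_{B'}-f(O)\ge\eta .$$
The derivative on $B'$ is at most $d'/(\frac12-3\eta)\le3d'$. If $f_{B'}\ge2/5$, then $B'$ costs at most $1/2$ because the flow is cheap. Otherwise it costs at most $(0.4/0.47)^{d'}\le1/2$. The claims for $P'$ and $B$ follow by symmetry.

Now send $4\eta$ along each of $P,P'$ and $\frac12-4\eta$ along each of $Q,Q'$. The contributions to the total cost are:

- $8\eta$ from the constant edges;
- at most $\eta$ from $H$ and $H'$;
- $(1+2\eta)^{-d}\le\eta$ from $A$ and $A'$;
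- at most $(1-2\eta)^{d'}\le\eta$ from $B$ and $B'$.

So $\mathrm{OPT}\le11\eta<1/5$. The optimum is therefore cheap, and its use of $P$ and $P'$ gives $\mathrm{OPT}\ge2\eta$.

A cheap flow uses $P$, which costs at least 1, so it is not a Wardrop flow. Thus $\mathrm{EQ}>1/5$. Suppose that $\mathrm{EQ}>3$. Then $P$ and $P'$ cost more than 3 at a Wardrop flow, so $A'$ and $A$ each cost more than 1. Their loads then sum to more than 1, so $Z$ is used. But $c_Z-c_P=c_A-1>0$, a contradiction. ∎

### 6.2 Every Mild Punishment Is Collective

**Proposition 6.** *Suppose that the planners draw their splits independently, that the recommended flow $f$ is almost surely cheap, and that $\mathbb E\,c_Z(f)\ge3\eta/2$. Then some planner can strictly lower the expected cost of every planner.*

*Proof.* The edges $H$ and $H'$ together cost at most $\eta$. By symmetry, we may therefore assume that $\mathbb E\,c_{A'}(f_{A'})\ge\eta/4$.

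Let $Y=c'_{A'}(f_{A'})$ be the derivative on $A'$. It is nondecreasing in $f_{A'}$, and $Y\ge d\,c_{A'}(f_{A'})$. With $\zeta=\eta/2$, we get
$$\zeta\,\mathbb EY\ge d\eta^2/8\ge4d'.$$

*Choosing the planner.* Call a split $\pi_i$ *heavy* if $\mathbb E[Y\mid\pi_i]\ge\mathbb EY$. Each planner's split is heavy with positive probability. By independence, all splits are heavy together with positive probability. Since $f(P)>0$ almost surely, there is a planner $i$ for which
$$p=\pi_i(P)\cdot\mathbf 1\{\pi_i\text{ is heavy}\}$$
has positive expectation.

Let $h_j$, $q_j$ and $y_j$ be the loads of the split $\pi_j$ on $H$, $B'$ and $A'$. Every path starts with $H$ or $B'$, and the only path through $B'$ also uses $A'$. Thus $h_j+q_j=1$ and $q_j\le y_j$. We claim that for every planner $j$,
$$\mathbb E[p\,y_jY]\ge\mathbb E[p\,y_j]\;\mathbb EY .$$

For $j=i$, this holds because $py_i$ is a nonnegative function of $\pi_i$ that vanishes unless $\pi_i$ is heavy. For $j\ne i$, condition on all splits except $\pi_j$. Then $Y$ is a nondecreasing function of $y_j$, so the two are nonnegatively correlated. Using independence,
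$$\mathbb E[p\,y_jY]\ge\mathbb E[y_j]\,\mathbb E[pY]\ge\mathbb E[y_j]\,\mathbb E[p]\,\mathbb EY=\mathbb E[p\,y_j]\,\mathbb EY .$$

*The deviation.* After drawing $\pi_i$, planner $i$ removes a fraction $\tau p$ of all its cars from $P$, where $\tau\in[0,1]$. It sends a fraction $1-\zeta$ of the removed cars to $Q'$ and the rest to $O$.

In units of $\alpha_i\tau p$, the loads on $H$, $B'$ and $A'$ change by $-(1-\zeta)$, $+(1-\zeta)$ and $-\zeta$. No other edge of nonconstant cost changes its load.

We differentiate planner $j$'s expected cost at $\tau=0$. The changes in edge costs contribute
$$\alpha_i\,\mathbb E\Big[p\Big(-(1-\zeta)\tfrac\eta2\,h_j+(1-\zeta)\,c'_{B'}(f_{B'})\,q_j-\zeta Yy_j\Big)\Big].$$
By Proposition 5 and the claim, this is at most
$$\alpha_i\,\mathbb E\Big[p\Big(-\tfrac\eta4h_j+3d'y_j-4d'y_j\Big)\Big]\le-\alpha_i\,\tfrac\eta4\,\mathbb E[p]<0,$$
where we used $h_j+y_j\ge1$.

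For $j=i$ there is one more term, from the change of paths. It equals $\mathbb E\big[p\,((1-\zeta)c_{Q'}+\zeta c_O-c_P)\big]$. This term is nonpositive, because
$$(1-\zeta)c_{Q'}+\zeta c_O-c_P\le c_{B'}(f_{B'})+\zeta/\eta-1\le0 .$$

There are finitely many planners, and their expected costs are polynomials in $\tau$. A sufficiently small $\tau>0$ therefore lowers all of them strictly. ∎

To finish the proof of Theorem 3, let $\sigma$ satisfy (1) and (4). Choose $a>0$ with $\omega(a)<\eta/4$, and let the set given by Proposition 1 always take $Z$.

Suppose that after every history arising under this defection, $Z$ had expected cost below $3\eta/2$ in the recommended flow. Its expected cost in the driven flow would then be at most $7\eta/4<\mathrm{OPT}$ at every stage, contradicting Proposition 1.

So after some history, $Z$ has expected cost at least $3\eta/2$ in the recommended flow. By (4) and Proposition 6, that flow costs more than $1/5$ with positive probability. Proposition 5 now gives
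$$\operatorname{peak}(\sigma)\ge\frac1{5\,\mathrm{OPT}}\ge\max\Big\{\frac1{55\eta},\ \frac\rho{15}\Big\}.$$
It also gives $\mathrm{EQ}>1/5>\mathrm{OPT}$, so $\rho>1$. ∎

## 7 Discussion

Individual rationality lets a vanishing group of cars cause a loss that does not vanish. For sufficiently small planners on single-commodity networks, the unavoidable loss is at most a factor of 2, however large the price of anarchy is. For convex costs, two links determine its exact worst case. Forbidding collective punishments preserves the long-run factor of 2 for convex costs, but it destroys every constant guarantee for single days.

Our constructions rely on exact observation of edge loads, as does the mechanism of [8]. Outside Pigou's network, we have not tried to optimize how small the planners must be.

Two gaps remain for general polynomials under (1)–(4). The long-run constant lies between $1+\beta_d$ and 2, and the exponent of the worst day lies between $1/3$ and $1/2$. Our upper bound gives all planners the same split, and we expect unequal splits to do better.

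**Conjecture 1.** *On every single-commodity network with polynomial costs of degree at most $d$ and $\rho>1$, sufficiently small planners have a profile that satisfies (1)–(4) with $\operatorname{peak}(\sigma)\le d^{1/3+o(1)}$.*

## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56(2), 1988.

[2] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] V. Bonifaci, T. Harks and G. Schäfer. Stackelberg routing in arbitrary networks. *Mathematics of Operations Research* 35(2), 2010.

[4] P.-A. Chen and D. Kempe. Altruism, selfishness, and spite in traffic routing. *ACM Conference on Electronic Commerce*, 2008.

[5] J. R. Correa, A. S. Schulz and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research* 29(4), 2004.

[6] J. W. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies* 38(1), 1971.

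[7] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54(3), 1986.

[8] I. Geffner, E. Karpas and M. Tennenholtz. When competition helps: Achieving optimal traffic flow with multiple autonomous planners. arXiv:2508.07145, 2025.

[9] M. Hoffmann, M. Bujak, G. Jamróz and R. Kucharski. Wardropian cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with cyclical user equilibrium for compliant connected autonomous vehicles. arXiv:2507.19675, 2025.

[10] D. Jalota, K. Solovey, M. Tsao, S. Zoepf and M. Pavone. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. arXiv:2104.00098, 2021.

[11] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67(2), 2003.

[12] T. Roughgarden. Stackelberg scheduling strategies. *SIAM Journal on Computing* 33(2), 2004.

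[13] C. Swamy. The effectiveness of Stackelberg strategies and tolls for network congestion games. *ACM Transactions on Algorithms* 8(4), 2012.

[14] Z. Wang and A. Anastasopoulos. Fragmented obedient equilibria in routing games. arXiv:2610.39225, 2026.

## Appendix A: Proof of Theorem 4

With bottom load $w$, the total cost on Pigou's network is
$$1-w+w^2\ge\tfrac{13}{16}+\tfrac12\big(w-\tfrac34\big).$$
Since $\mathrm{OPT}=3/4$, Proposition 1 gives $\operatorname{avg}(\sigma)\ge13/12$ for every profile satisfying (1).

For the upper bound, we use Theorem 1 of [8]: in the one-shot equilibrium, planner $i$ puts mass $\min\{\alpha_i,1-F\}$ on the bottom link, and these masses sum to $F$. Fix $z\in(3/4,F)$. Let $\pi$ be the stage profile in which planner $i$ puts mass
$$y_i=\frac zF\min\{\alpha_i,1-F\}$$
on the bottom link. The bottom load is then $z$, and $0<y_i<1-z<z$.

Consider a set of $i$'s cars of mass $a$, of which mass $y\le y_i$ is assigned to the bottom link. If it puts mass $y'$ there instead, its total cost is $a-y'+y'(z-y+y')$. This is decreasing for $y'\le y$, because $z+y<1$. The best choice therefore has $y'\ge y$, and then both links cost at least $z$. Hence $\operatorname{val}(\pi)\ge z>\mathrm{OPT}$.

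Next, give weight 1 to the total cost of planner $i$'s cars, and weight $W=(1-z-y_i)/(z-y_i)>0$ to the total cost of all other cars. The weighted sum is convex in $i$'s bottom mass. Its derivative at $y_i$ is $(z+y_i-1)+W(z-y_i)=0$. So $\pi$ is undominated.

Proposition 2 with $T=1$ gives a uniform profile that satisfies (1)–(4) and has peak $\frac43(1-z+z^2)$. This tends to $13/12$ as $z\to3/4$. ∎
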